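# LIMITS OF CONVEX-PENALTY ORDER SELECTION FOR ARMA MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lasso procedures for ARMA models usually take their weights from a pilot estimator. We ask whether a well-designed convex penalty could make the pilot unnecessary. An ARMA$(p,q)$ model is fitted by conditional least squares with a convex penalty on its coefficients. The penalty may change with the sample size, but only its scalar multiplier may depend on the data. If $p,q\ge1$ and $p+q\ge5$, we show that no such procedure both estimates the coefficients and selects the two orders consistently for all stationary, invertible models within these bounds. On some member of a fixed finite list of models, the probability that any multiplier gives an accurate estimate with the correct orders is at most $1/2+o(1)$. For penalties that are norms, or that depend only on the absolute values of the coefficients, this conclusion holds if and only if $pq\ge2$. On the other hand, one Lasso fit with lag-dependent weights consistently finds the larger of the two true orders, even if both are overspecified. A second fit then has the oracle properties.

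*Key words and phrases:* ARMA model, common factor, convex penalty, irrepresentable condition, Lasso estimation, order selection.

## 1. Introduction

The orders $(p_0,q_0)$ of an ARMA model are classically chosen by fitting many candidates and comparing an information criterion; see Hannan (1980). Penalized estimation promises to replace this search by one fit of a large ARMA$(p,q)$ model. Chan, Ling and Yau (2020), hereafter CLY, developed this approach using the adaptive Lasso; see also Chen and Chan (2011). Their weights come from a least squares pilot. The pilot is inconsistent when $p>p_0$ and $q>q_0$, because the fitted polynomials can then share an arbitrary factor. For this case, CLY first estimate $r_0=\max(p_0,q_0)$ by the sequential method of Pötscher (1990), so their full procedure has three stages. This study asks how many stages are really needed, and in particular whether one convex penalty could do all the work.

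Several penalties have been proposed with related aims. Liu and Davanloo Tajbakhsh (2020) used a hierarchical group norm to select both orders with a single tuning parameter, and gave numerical support. Wilms et al. (2023) used a convex penalty to choose among equivalent vector ARMA representations, taking the one with the smallest penalty as the target. Chrétien, Wei and Al-sarray (2015) penalized a prediction matrix instead of the coefficients. For a given penalty and a given true parameter, selection consistency is governed by an irrepresentable condition. See Zhao and Yu (2006), Zou (2006) and Wainwright (2009) for the Lasso, and Lee, Sun and Taylor (2015) and Vaiter, Peyré and Fadili (2018) for structured penalties. These results leave open whether some other penalty succeeds at every parameter. In a linear regression with a given nonsingular design, one does; see Section 3. The barriers for convex penalties in Celentano and Montanari (2022) concern estimation error in high dimensions. We know of no earlier result that rules out all convex penalties for ARMA order selection.

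Section 2 treats convex penalties that are sign-invariant or positively homogeneous. We show that, unless their shape depends on the data, they can estimate and select consistently only when $pq\le1$. We also show that a lag-weighted Lasso always finds $r_0$. Section 3 contains the main result, which extends the impossibility to arbitrary convex penalties when $p,q\ge1$ and $p+q\ge5$. Section 4 gives a two-stage procedure with the oracle properties, so that in this range two convexly penalized fits suffice and one does not. Examples appear in Section 5, and Section 6 lists the remaining cases. The proofs are in the Appendix.

## 2. Lasso-Type Estimation

Let $\{y_t\}$ be the stationary solution of

$$\phi_0(B)y_t=\psi_0(B)\varepsilon_t, \tag{2.1}$$

where $B$ is the backshift operator. The $\varepsilon_t$ are i.i.d., with a fixed distribution of mean zero and variance $\sigma^2\in(0,\infty)$. Fix bounds $p$ and $q$ with $p+q\ge1$, and write

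$$\phi(z)=1+\sum_{i=1}^p\phi_iz^i,\qquad \psi(z)=1+\sum_{j=1}^q\psi_jz^j .$$

The AR coefficients have the opposite sign to those in CLY, which makes the two polynomials symmetric. For polynomials $\mu$ and $\kappa$ of degrees at most $p$ and $q$, let $[\mu,\kappa]\in\mathbb R^{p+q}$ be the vector of their nonconstant coefficients. Thus, the parameter is $\theta=[\phi,\psi]$. A polynomial is *stable* if it has no zero in $|z|\le1$. Let $\mathcal R$ be the bounded open set on which $\phi$ and $\psi$ are stable.

**Assumption 1.** *The polynomials $\phi_0$ and $\psi_0$ are stable, have constant term one, have no common root, and have degrees $p_0\le p$ and $q_0\le q$.*

We call any such $\theta_0=[\phi_0,\psi_0]$ a *model*. Both inequalities may be strict, and $\theta_0=0$ is white noise. As in CLY, the initial values are generated by (2.1), and

$$S_n(\theta)=\sum_{t=1}^n\varepsilon_t^2(\theta),\qquad \varepsilon_t(\theta)=\psi^{-1}(B)\phi(B)y_t .$$

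A *penalty* is a nonrandom convex function $P:\mathbb R^{p+q}\to\mathbb R$. For $\lambda\ge0$, every local minimizer of $S_n+\lambda P$ in $\mathcal R$ satisfies

$$-\nabla S_n(\theta)\in\lambda\,\partial P(\theta), \tag{2.2}$$

where $\partial P$ is the subdifferential. Given $\delta_n\to0$, let $A_n(P,\theta_0)$ be the event that, for *some* $\lambda\ge0$, equation (2.2) has a solution $\theta=[\phi,\psi]$ with

$$|\theta-\theta_0|\le\delta_n,\qquad \deg\phi\le p_0,\qquad \deg\psi\le q_0 .$$

Here $|\cdot|$ is the Euclidean norm. The event allows both $\lambda$ and the solution to be chosen with knowledge of the truth.

A penalty is *sign-invariant* if it depends only on the absolute values of the coordinates. It is *homogeneous* if $P(s\theta)=sP(\theta)$ for all $s\ge0$. These two classes cover the Lasso with any nonrandom weights, the elastic net, group and hierarchical norms, and all seminorms.

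**Theorem 1.** *Suppose that $pq\ge2$. There is a finite set $\mathcal M$ of models, depending only on $(p,q)$, with the following property. For every $\delta_n\to0$ and every sequence of penalties $P_n$, each of which is sign-invariant or homogeneous,*

$$\limsup_{n\to\infty}\ \min_{\theta_0\in\mathcal M}\ \Pr\nolimits_{\theta_0}\{A_n(P_n,\theta_0)\}\le\frac12 . \tag{2.3}$$

To interpret this, suppose that an estimator solves (2.2) with $P=P_n$, and that $\lambda$ is chosen by cross-validation, an information criterion, or any other rule. If the estimator is consistent on $\mathcal M$, its error is at most $\delta_n$ with probability tending to one, for some $\delta_n\to0$. By (2.3), there is then a fixed model for which the probability of selecting the correct orders has lower limit at most $1/2$.

The larger of the two orders behaves differently. Let $m=\max(p,q)$, put $\lambda_{0n}=\sqrt n$, and take nonrandom positive weights with

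$$\frac{\lambda_{jn}}{\lambda_{j-1,n}}\to\infty\quad(j=1,\dots,m),\qquad \frac{\lambda_{mn}}n\to0 . \tag{2.4}$$

Let $\Theta\subset\mathcal R$ be compact, and let $\hat\theta_n$ be a global minimizer over $\Theta$ of

$$S_n(\theta)+\sum_{i=1}^p\lambda_{in}|\phi_i|+\sum_{j=1}^q\lambda_{jn}|\psi_j| . \tag{2.5}$$

Denote the degrees of the fitted polynomials by $\hat p_n$ and $\hat q_n$.

**Theorem 2.** *Suppose that Assumption 1 and (2.4) hold, and that $\theta_0$ is an interior point of $\Theta$. Then,*

*(a) $\hat\theta_n-\theta_0=O_p(\lambda_{r_0n}/n)$;*

*(b) $\Pr\{\max(\hat p_n,\hat q_n)=r_0\}\to1$;*

*(c) if $pq\le1$, then $\Pr\{(\hat p_n,\hat q_n)=(p_0,q_0)\}\to1$.*

Part (c) shows that the condition $pq\ge2$ in Theorem 1 is sharp. Parts (a) and (b) need no identifiability of the fitted model. Weights that increase with the lag are familiar in autoregressions; see Song and Bickel (2011) and Peterson and Cavanaugh (2022). Here, their diverging ratios are what removes the redundant factors.

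## 3. Extension to General Convex Penalties

Failure of the familiar penalties does not imply failure of all convex ones. Consider a linear regression $y=X\theta+\varepsilon$ with $X'X=n\Sigma$, where $\Sigma$ has smallest eigenvalue $\gamma>0$. Add the concave penalty of Zhang (2010) to a quadratic:

$$P_n(\theta)=\theta'\Sigma\theta-\gamma\sum_i(\tau_n-|\theta_i|)_+^2,\qquad \tau_n=n^{-1/8}.$$

This function is convex, because $x^2-(\tau_n-|x|)_+^2$ is convex. Take $\lambda_n=n^{3/4}$, and let $\tilde\theta$ be the least squares estimator on the true support. At $n\tilde\theta/(n+\lambda_n)$, the gradient of $|y-X\theta|^2+\lambda_n\theta'\Sigma\theta$ equals $-2X'(y-X\tilde\theta)$. This vector is zero on the support and is $O_p(\sqrt n)=o_p(\lambda_n\tau_n)$ off it. Hence, with probability tending to one, that point is the unique minimizer. The penalty therefore estimates and selects consistently for every $\theta$, however correlated the design may be.

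No construction of this kind exists for ARMA models of moderate order.

**Theorem 3.** *Suppose that $p,q\ge1$ and $p+q\ge5$. There is a finite set $\mathcal M$ of models, depending only on $(p,q)$, such that (2.3) holds for every $\delta_n\to0$ and every sequence of convex penalties $P_n$.*

The penalties need not be symmetric, separable, or convergent in any sense.

We describe the objects behind the proof. For a direction $\nu=[\mu,\kappa]$ with $\mu(0)=\kappa(0)=0$, put $\Delta_\nu=\mu\psi_0-\kappa\phi_0$. The derivative of $\varepsilon_t(\theta)$ at $\theta_0$ in this direction is $\{\Delta_\nu/(\phi_0\psi_0)\}(B)\varepsilon_t$. The information matrix $\Omega=\Omega(\theta_0)$, normalized to unit noise variance, is therefore given by

$$\tau'\Omega\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Delta_\nu\overline{\Delta_\tau}}{|\phi_0\psi_0|^2}(e^{ix})\,dx . \tag{3.1}$$

Let $\mathcal T(\theta_0)$ be the coordinate subspace of the first $p_0$ AR lags and the first $q_0$ MA lags, and define

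$$\mathcal N(\theta_0)=\{\nu:\ \tau'\Omega\nu=0\ \text{ for all }\tau\in\mathcal T(\theta_0)\}.$$

To succeed at $\theta_0$, a penalty must not decrease along $\mathcal N(\theta_0)$. This is a form of the irrepresentable condition. The new step is to impose it at all models simultaneously. Nearly cancelling models force each sublevel set of the penalty to contain whole segments of equivalent representations. Convexity then prevents the boundary of that set from passing through an AR(2) model with complex roots. It follows that the sublevel sets cannot be small, which is impossible for a penalty that recognizes white noise.

## 4. Algorithm

Theorems 1 and 3 show that the data must enter the shape of the penalty. One preliminary fit is enough for this purpose.

1. Compute $\hat\theta_n$ from (2.5), using any upper bounds $p$ and $q$.
2. Compute a global minimizer $\hat\theta_n^o$ over $\Theta$ of
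$$S_n(\theta)+\lambda_n\sum_{i=1}^{p+q}\frac{|\theta_i|}{|\hat\theta_{in}|},$$
where coordinates with $\hat\theta_{in}=0$ are held at zero.

Step 2 is the adaptive Lasso of Zou (2006), with the scaling used in expansion (A.4) of CLY. Let $J$ be the support of $\theta_0$, and let $\Omega_J$ be the corresponding submatrix of $\Omega$.

**Theorem 4.** *Suppose that the conditions of Theorem 2 hold, $\lambda_n/\sqrt n\to0$, and $\lambda_n\sqrt n/\lambda_{mn}\to\infty$. Then,*

*(a) the support of $\hat\theta^o_n$ equals $J$ with probability tending to one;*

*(b) $\sqrt n(\hat\theta_n^o-\theta_0)_J\to_L N(0,\Omega_J^{-1})$.*

The limit in (b) is that of the least squares estimator with $J$ known. The conditions hold for $\lambda_{jn}=\sqrt n(\log n)^{j/(2m)}$ and $\lambda_n=h\log n$, for any constant $h>0$. Thus, Step 1 replaces both the sequential search for $r_0$ and the least squares pilot.

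## 5. Examples

The set $\mathcal M$ is obtained by compactness. For a given penalty, failing models can be written down. By Lemma A.2, if

$$P(\theta_0+\nu)<P(\theta_0)\quad\text{for some }\nu\in\mathcal N(\theta_0), \tag{5.1}$$

then $\limsup_n\Pr_{\theta_0}\{A_n(P,\theta_0)\}\le1/2$.

### 5.1. AR model

Fit an ARMA(2,1) model to $y_t=y_{t-1}-0.5y_{t-2}+\varepsilon_t$, so that $\theta_0=(-1,0.5,0)'$. No redundant factor is possible here. By (A.2), $\nu=(0.75,-0.5,1)'$ belongs to $\mathcal N(\theta_0)$. Adding it reduces the $\ell_1$ norm from $1.5$ to $1.25$, so the ordinary Lasso satisfies (5.1).

### 5.2. ARMA model

Fit an ARMA(2,1) model to $\theta_0=(u,0,b)'$, where $u\ne b$ and $0<|u|,|b|<1$. Put $w=(1-b^2)(1-ub)$ and

$$\nu=\big(w+ub^2(u-b),\ u-b,\ w\big)' .$$

Then $\Delta_\nu=b(u-b)z(z+u)(z+b)$, so $\nu\in\mathcal N(\theta_0)$ by (A.1). As $u\to b$, we have $\theta_0-b(1-b^2)^{-2}\nu\to0$. Hence, every fixed penalty with a unique minimum at zero satisfies (5.1) when $u$ is close enough to $b$.

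### 5.3. The Treasury bill model

For monthly interest rates, CLY obtained $\phi_0=1+0.429z^6$ and $\psi_0=1+0.432z+0.232z^6$. Suppose that this model is true and that $p=q=12$. Multiplying both polynomials by $1-0.232z^6$ is a move within the kernel of $\Omega$. It reduces the $\ell_1$ norm from $1.093$ to $0.883$, while increasing the number of nonzero coefficients from three to five. The ordinary Lasso again satisfies (5.1), whereas Theorem 4 applies.

## 6. Conclusion

One Lasso fit finds $\max(p_0,q_0)$, and two fits find the whole model. When $p,q\ge1$ and $p+q\ge5$, one convexly penalized fit cannot estimate the model and find both of its orders consistently. For sign-invariant or homogeneous penalties, the exact boundary is $pq\ge2$.

We have not decided whether a penalty outside these two classes can succeed when $(p,q)$ is $(2,1)$, $(3,1)$, $(2,2)$, or a mirror image of one of these. The negative results concern consistent estimators and convexity in the ARMA coefficients. They do not cover other parametrizations, or a heavily shrunk fit that is used only to propose models for refitting.

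## Appendix: Proofs

Write $U(x,\rho)$ for the closed ball with center $x$ and radius $\rho$, and put $U_\rho=U(0,\rho)$. For a polynomial $f$, let $\tilde f(z)=z^{\deg f}f(1/z)$, and let $|f|$ be the Euclidean norm of its coefficients.

Since $\phi_0$ and $\psi_0$ are coprime, the kernel of $\Omega$ consists of the vectors $[e\phi_0,e\psi_0]$, where $e$ is a polynomial with $e(0)=0$. It has dimension $\min(p-p_0,q-q_0)$ and meets $\mathcal T(\theta_0)$ only at zero. Hence, $\Omega$ is positive definite on $\mathcal T(\theta_0)$, and $\mathcal N(\theta_0)$ has dimension $p+q-p_0-q_0$. If $\mathcal N(\theta_0)\ne\{0\}$, it is strictly larger than the kernel, so the vectors with $\nu'\Omega\nu>0$ are dense in it.

We use the following sufficient condition:

$$\Delta_\nu=e\,z\tilde\phi_0\tilde\psi_0\ \text{ for a constant }e\quad\Longrightarrow\quad\nu\in\mathcal N(\theta_0). \tag{A.1}$$

Indeed, for $\tau\in\mathcal T(\theta_0)$, the integrand in (3.1) is then $e\,z^{p_0+q_0+1}\Delta_\tau(1/z)/(\phi_0\psi_0)$. Because $\deg\Delta_\tau\le p_0+q_0$, this function is analytic on the closed unit disc and vanishes at zero. Its integral is therefore zero.

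In particular, let $f=1+f_1z+\dots+f_kz^k$ be stable, with $f_k\ne0$. Then,

$$[z\tilde f,0]\in\mathcal N([f,1])\ \text{ if }p>k,\qquad [zf-f_kz\tilde f,\,z]\in\mathcal N([f,1])\ \text{ if }p\ge k,\ q\ge1 . \tag{A.2}$$

The polynomial $zf-f_kz\tilde f$ has degree at most $k$, and its coefficient of $z^k$ is $f_{k-1}-f_kf_1$. Interchanging the AR and MA polynomials preserves (3.1), so the mirror images of these statements also hold.

**Lemma A.1.** *Let $\theta_0$ be the true model, and put $Z_n=n^{-1/2}\nabla S_n(\theta_0)$.*

*(a) $Z_n\to_LN(0,4\sigma^4\Omega)$.*

*(b) If $\delta_n\to0$, there are $\xi_n=o_p(1)$ such that, for all $|h|\le\delta_n$,*
$$|\nabla S_n(\theta_0+h)-\sqrt nZ_n-2n\sigma^2\Omega h|\le n\xi_n|h| .$$

*(c) If $\Theta\subset\mathcal R$ is compact, there are $c>0$ and $C_n=O_p(1)$ such that, with probability tending to one,*
$$S_n(\theta_0+h)-S_n(\theta_0)\ge cn|\Delta_h|^2-C_n\sqrt n|\Delta_h|\quad\text{for all }\theta_0+h\in\Theta .$$

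**Proof.** The summands $2\varepsilon_t\nabla\varepsilon_t(\theta_0)$ are stationary, ergodic martingale differences with covariance $4\sigma^4\Omega$. The central limit theorem for such sequences (Billingsley (1961)) gives (a).

Put $G_{ij}=n^{-1}\sum_t\varepsilon_{t-i}\varepsilon_{t-j}$. Then $E|G_{ij}|\le\sigma^2$, and $G_{ij}\to\sigma^2I(i=j)$ in $L^1$. Each entry of $n^{-1}\nabla^2S_n(\theta)$ has the form $\sum_{i,j\ge0}a_{ij}(\theta)G_{ij}$. The $a_{ij}$ are continuous and decay geometrically in $i+j$, uniformly on compact subsets of $\mathcal R$. Hence, the Hessian converges in probability, uniformly on such sets, to a continuous limit. The limit equals $2\sigma^2\Omega$ at $\theta_0$, and (b) follows.

For (c), write $\theta_0+h=[\phi,\psi]$. Then $\Delta_h=\phi\psi_0-\psi\phi_0$, and

$$\varepsilon_t(\theta_0+h)=\varepsilon_t+\Delta_h'X_t,\qquad X_t=(x_{t-1},\dots,x_{t-p-q})',\qquad x_t=(\psi\phi_0)^{-1}(B)\varepsilon_t,$$

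where $\Delta_h$ is identified with its coefficient vector. Since $E|G_{0j}|\le\sigma^2/\sqrt n$ for $j\ge1$, we have $\sum_tX_t\varepsilon_t=O_p(\sqrt n)$ uniformly on $\Theta$. As above, $n^{-1}\sum_tX_tX_t'$ converges uniformly to its mean. The eigenvalues of that mean are at least $\sigma^2/\max_{|z|=1}|\psi(z)\phi_0(z)|^2$. Expanding the square proves (c). ∎

A *test* is a triple $(\theta_0,\nu,\rho)$ in which $\theta_0$ is a model, $\nu\in\mathcal N(\theta_0)$, $\nu'\Omega\nu>0$, and $\rho>0$. A penalty $P$ *fails* the test if

$$P(x)\le P(\theta)\quad\text{for all }x\in U(\theta_0+\nu,\rho)\text{ and }\theta\in U(\theta_0,\rho).$$

By continuity and the density noted above, a penalty satisfying (5.1) fails some test at $\theta_0$. The next lemma is a version, uniform in the penalty, of the necessity argument for the irrepresentable condition. The constant $1/2$ arises as in Wainwright (2009).

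**Lemma A.2.** *For each test, $\limsup_n\sup_P\Pr_{\theta_0}\{A_n(P,\theta_0)\}\le1/2$, where the supremum is over all penalties that fail it.*

**Proof.** Let $\delta_n\le\rho/2$. On $A_n(P,\theta_0)$, let $\theta=\theta_0+h$ be the solution of (2.2), so that $h\in\mathcal T(\theta_0)$. Put $g=-\nabla S_n(\theta)$. For $x\in U(\theta_0+\nu,\rho)$,

$$g'(x-\theta)\le\lambda\{P(x)-P(\theta)\}\le0 .$$

Maximizing over $x$ gives $g'\nu\le-\rho|g|/2$.

Take the inner product of the expansion in Lemma A.1(b) with $h$. Since $\Omega$ is positive definite on $\mathcal T(\theta_0)$, we obtain $n|h|\le C(|g|+\sqrt n|Z_n|)$ whenever $\xi_n$ is below a fixed constant. Now take the inner product with $\nu$, and use $\nu'\Omega h=0$. This gives

$$\frac\rho2|g|\le-g'\nu\le\sqrt n\,\nu'Z_n+C|\nu|\xi_n(|g|+\sqrt n|Z_n|).$$

Thus, $A_n(P,\theta_0)$ implies that either $\xi_n$ exceeds a fixed positive constant, or $\nu'Z_n\ge-C|\nu|\xi_n|Z_n|$. Neither event depends on $P$. The first has probability tending to zero. The second has probability tending to $1/2$, because $\nu'Z_n$ has a nondegenerate centered normal limit. ∎

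Consequently, (2.3) holds for a class of penalties if there are finitely many tests such that each penalty in the class fails one of them.

Two reductions will be used. First, the existence of such tests is preserved when $p$ and $q$ are interchanged. Second, let $W$ be the coordinate subspace corresponding to smaller bounds, and let $\theta_0\in W$. Projecting (2.2) onto $W$ shows that $A_n(P,\theta_0)$ is contained in the corresponding event for $P|_W$. Restriction preserves sign-invariance and homogeneity. It therefore suffices to treat $(p,q)=(2,1)$ for Theorem 1, and $(p,q)=(4,1)$ and $(3,2)$ for Theorem 3.

Call a closed convex set $K\subset\mathbb R^{p+q}$ *admissible* if $0\in\operatorname{int}K$ and

$$\{\theta_0+\mathcal N(\theta_0)\}\cap\operatorname{int}K=\emptyset\quad\text{for every model }\theta_0\notin K .$$

We repeatedly use the fact that $sx\in\operatorname{int}K$ whenever $x\in K$ and $0\le s<1$.

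**Lemma A.3.** *Let $(p,q,k)$ be $(2,1,0)$, $(4,1,2)$ or $(3,2,2)$, and let $K$ be admissible. Suppose that $f$ is stable, $f(0)=1$, $\deg f\le k$, and $[f,1]\in K$. Then,*
$$[(1+tz)f,\ 1+tz]\in K\quad\text{for all }|t|\le1 .$$

**Proof.** Since $K$ is closed, we may assume by approximation that $[f,1]\in\operatorname{int}K$, $\deg f=k$, and $0<|t|<1$. Put $c=1+tz$, and suppose that $x=[cf,c]\notin K$. Coprime pairs are dense, so there are models $\theta^{(i)}=[\phi^{(i)},\psi^{(i)}]\notin K$, of exact order $(k+1,1)$, that converge to $x$.

Consider the equation

$$\mu\psi^{(i)}-\kappa\phi^{(i)}=e\,z\tilde\phi^{(i)}\tilde\psi^{(i)}$$

in the direction $\nu=[\mu,\kappa]$ and the scalar $e$. In each of the three cases, both sides vanish at zero and have degree at most $k+3$. There are thus $k+3$ homogeneous linear equations in $p+q+1=k+4$ unknowns. Choose a solution $(\nu^{(i)},e^{(i)})$ of norm one. By (A.1), $\nu^{(i)}\in\mathcal N(\theta^{(i)})$.

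Along a subsequence, the solutions converge to a unit vector $([\mu,\kappa],e)$ satisfying

$$c\,(\mu-\kappa f)=e\,z\,\tilde c^{\,2}\tilde f .$$

The zero of $c$ lies outside the unit disc, and all zeros of $z\tilde c^2\tilde f$ lie inside it. Hence, $e=0$ and $\mu=\kappa f$. This forces $\deg\kappa\le\min(q,p-k)=1$, so the limit of $\nu^{(i)}$ is $s[zf,z]$ for some $s\ne0$. Therefore,

$$\theta^{(i)}-(t/s)\nu^{(i)}\to x-t[zf,z]=[f,1]\in\operatorname{int}K,$$

which contradicts admissibility. ∎

**Lemma A.4.** *Let $V$ be the hyperplane $\{\phi_p=0\}$ if $(p,q)=(2,1)$ or $(4,1)$, and $\{\psi_2=0\}$ if $(p,q)=(3,2)$. For each $r\in(0,1]$, there is an $r_*>0$ such that every admissible set containing $V\cap U_r$ contains $U_{r_*}$.*

**Proof.** Let $k=2,4,2$ in the three cases, respectively. For $0<|\xi|<1/2$, the polynomial $f=1+(r/2)z^{k-1}+\xi z^k$ is stable. Put $\theta_\xi=[f,1]$ in the first two cases and $\theta_\xi=[1,f]$ in the third.

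Let $\nu_\xi\in\mathcal N(\theta_\xi)$ be the second vector in (A.2), or its mirror image. It stays bounded as $\xi\to0$, and its coordinate transverse to $V$ tends to $r/2$. The line $\theta_\xi+\mathbb R\nu_\xi$ therefore meets $V$ at a point whose norm tends to $r/2$.

Points of $V$ with norm less than $r$ are interior to any admissible $K\supset V\cap U_r$. Hence, $\theta_\xi$ and $\theta_{-\xi}$ belong to $K$ for some $\xi>0$ that does not depend on $K$. These two points lie on opposite sides of $V$, so their convex hull with $V\cap U_r$ contains a ball about zero. ∎

**Lemma A.5.** *Suppose that $p\ge1$ and that every admissible set contains a fixed ball $U_{r_*}$. Then there are finitely many tests such that every penalty fails one of them. The same statement holds with sets and penalties both restricted to be sign-invariant.*

**Proof.** Put $\eta=r_*/3$, and choose $R>r_*+1+\sup_{\mathcal R}|\theta|$. Let $\mathcal K$ consist of the compact convex sets $K$ with

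$$U_\eta\subset K\subset U_R,\qquad U_{2\eta}\not\subset\operatorname{int}K .$$

For the second statement, require also that $K$ be sign-invariant. All these conditions are closed in the Hausdorff metric. Blaschke's selection theorem states that the nonempty compact convex subsets of a ball form a compact space in this metric (Schneider (2014, Sec. 1.8)). Hence, $\mathcal K$ is compact.

No $K\in\mathcal K$ is admissible. Thus, there are a model $\theta_0\notin K$ and a vector $\nu\in\mathcal N(\theta_0)$ with $\theta_0+\nu\in\operatorname{int}K$. After a small perturbation, $\nu'\Omega\nu>0$. Choose $\rho\le1$ such that $U(\theta_0,2\rho)$ misses $K$ and $U(\theta_0+\nu,2\rho)\subset K$. Every $K'\in\mathcal K$ at distance less than $\rho$ from $K$ then satisfies

$$U(\theta_0,\rho)\cap K'=\emptyset,\qquad U(\theta_0+\nu,\rho)\subset K'. \tag{A.3}$$

The inclusion follows by comparing support functions. By compactness, finitely many tests suffice to give (A.3) for all $K'\in\mathcal K$.

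Given a penalty $P$, put $t=\max_{U_\eta}P$ and $K'=\{P\le t\}\cap U_R$. If $K'\in\mathcal K$, then (A.3) holds for one of the tests. We have $P>t$ on its first ball and $P\le t$ on its second, so $P$ fails that test.

Otherwise, $P\le t$ on $U_{2\eta}$. The convex function $P$ then attains its maximum over $U_{2\eta}$ at an interior point, and so is constant there. In this case it fails the test $(0,[\eta z,0],\eta)$, which we add to the list. ∎

**Proof of Theorem 1.** Let $(p,q)=(2,1)$, and write $\theta=(u,v,b)'$.

*Sign-invariant penalties.* By Lemma A.3 with $f=1$, every admissible set contains $\pm(1,0,1)'$. If the set is sign-invariant, it also contains the square $\{|u|\le1,\ v=0,\ |b|\le1\}$. Lemmas A.4, A.5 and A.2 now apply.

*Homogeneous penalties.* We claim that every homogeneous $P\not\equiv0$ satisfies (5.1) at some model. Suppose that $P$ satisfies it at no model. Taking $\theta_0=0$ gives $P\ge0$. Every set $\{P\le s\}$ with $s>0$ is admissible, so Lemma A.3 gives $P(\pm(1,0,1)')=0$. By subadditivity, $P(u,v,b)=Q(u-b,v)$ for some continuous homogeneous function $Q$.

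At an AR(2) model, the second vector in (A.2) is $(1-v^2,\,u(1-v),\,1)'$. Hence, for all real $t$ and all small $(u,v)$ with $v\ne0$,

$$Q\big(u-tv^2,\ v+tu(1-v)\big)\ge Q(u,v). \tag{A.4}$$

Replace $(u,v)$ by $(su,sv)$, divide by $s$, and let $s\downarrow0$. By continuity, $Q(u,v+tu)\ge Q(u,v)$ for all $u$, $v$ and $t$. Thus, $Q$ does not depend on its second argument. Taking $t=u/v^2$ in (A.4) now gives $Q(u,0)\le0$. Therefore $P\equiv0$, which proves the claim.

The homogeneous penalties with $\max_{|\theta|=1}|P(\theta)|=1$ are 1-Lipschitz, so they form a compact set under locally uniform convergence. Since (5.1) is a strict inequality, each has a neighborhood whose members all fail one common test. Finitely many tests therefore cover this set. Positive scaling does not affect failure, and $P\equiv0$ fails every test. Combining the two lists of tests and applying Lemma A.2 proves the theorem. ∎

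The next lemma is used for both positive results.

**Lemma A.6.** *Let $\theta_0$ be a model interior to a compact set $\Theta\subset\mathcal R$. Let $J$ be a set of coordinates that contains the support of $\theta_0$ and no lag greater than $r_0$. Suppose that $\sqrt n\le a_n=o(n)$ for large $n$, and that random weights $w_i\in[0,\infty]$ satisfy*
$$\max_{i\in J}w_i=O_p(a_n),\qquad \min_{i\notin J}w_i/a_n\to_p\infty .$$
*Let $\hat\theta$ minimize $S_n(\theta)+\sum_iw_i|\theta_i|$ over $\Theta$, with the convention $\infty\cdot0=0$. Then $\hat\theta-\theta_0=O_p(a_n/n)$, and $\hat\theta_{J^c}=0$ with probability tending to one.*

**Proof.** A nonzero vector $[e\phi_0,e\psi_0]$ in the kernel of $\Omega$ has a nonzero coordinate at a lag greater than $r_0$. The linear map $h\mapsto(\Delta_h,h_{J^c})$ is therefore injective, and

$$\|h\|_1\le C(|\Delta_h|+\|h_{J^c}\|_1).$$

Put $h=\hat\theta-\theta_0$, $\overline w=\max_Jw_i$, and $\underline w=\min_{J^c}w_i$. Terms involving an empty set are omitted. Comparing the objective at $\hat\theta$ and $\theta_0$, and using Lemma A.1(c), we obtain

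$$cn|\Delta_h|^2+(\underline w-C\overline w)\|h_{J^c}\|_1\le(C_n\sqrt n+C\overline w)|\Delta_h|=O_p(a_n)|\Delta_h| .$$

With probability tending to one, $\underline w-C\overline w\ge a_n$. Hence, $|\Delta_h|$ and $\|h_{J^c}\|_1$ are both $O_p(a_n/n)$, and so is $h$.

It follows that $\hat\theta$ is interior to $\Theta$ with probability tending to one, and that $\nabla S_n(\hat\theta)=O_p(a_n)$ by Lemma A.1(b). A nonzero coordinate $i\notin J$ would require $|\partial S_n(\hat\theta)/\partial\theta_i|=w_i$. This event has probability tending to zero. ∎

**Proof of Theorem 2.** Apply Lemma A.6 with $a_n=\lambda_{r_0n}$, taking $J$ to consist of all lags up to $r_0$. This gives (a) and shows that higher lags are estimated as zero. By (a), nonzero coefficients are retained, so (b) follows.

Part (b) and consistency give (c), except when $p=q=1$ and the truth is AR(1) or MA(1). By symmetry, take $\theta_0=(u,0)'$ with $u\ne0$. For $\nu=(1-u^2,1)'$, formula (3.1) gives $\nu'\Omega=(0,u^2)$.

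Suppose that $\hat\theta_n=(\hat\phi_1,\hat\psi_1)'$ is interior and that both of its coordinates are nonzero, with signs $s_1$ and $s_2$. Then $\nabla S_n(\hat\theta_n)=-\lambda_{1n}(s_1,s_2)'$. Multiplying by $s_2\nu'$, and using (a) and Lemma A.1(b), yields

$$2n\sigma^2u^2|\hat\psi_1|=-\lambda_{1n}\{1+(1-u^2)s_1s_2\}+o_p(\lambda_{1n})\le-\lambda_{1n}\{u^2+o_p(1)\}.$$

This event has probability tending to zero. Hence, $\hat\psi_1=0$ with probability tending to one. ∎

**Proof of Theorem 3.** Let $(p,q)=(4,1)$ or $(3,2)$, and let $K$ be admissible. By Lemmas A.2 and A.5, it suffices to show that $K$ contains a ball about zero whose radius does not depend on $K$. Put

$$D=\{(u,v):[1+uz+vz^2,1]\in K\}.$$

This is a closed convex set with zero in its interior. We identify its points with polynomials.

Let $f_+,f_-\in D$ be stable, and let $t=\pm1$. By Lemma A.3, $K$ contains $[(1+tz)f_+,1+tz]$ and $[(1-tz)f_-,1-tz]$. It therefore contains their midpoint:

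$$\Big[\frac{f_++f_-}2+tz\,\frac{f_+-f_-}2,\ 1\Big]\in K . \tag{A.5}$$

*Step 1: $D$ contains the set $\mathcal C=\{u^2/4<v<1\}$ of stable quadratics with nonreal roots.*

Suppose not. The set $\mathcal C$ is open and connected, and it meets the interior of $D$. It thus contains a boundary point of $D$. Locally, the boundary is the graph of a convex function, so it has a tangent line at some point $f=1+uz+vz^2\in\mathcal C$. Let $\tau=\tau_1z+\tau_2z^2\ne0$ be the tangent direction. As $h\downarrow0$, there are stable polynomials $f_\pm=f\pm h\tau+o(h)$ in $D$. By (A.5), $K$ contains

$$[f\pm h\tau+o(h),\,1]\qquad\text{and}\qquad[f\pm hz\tau+o(h),\,1]. \tag{A.6}$$

Put $\theta_0=[f,1]$ and $\nu=[z\tilde f,0]=[vz+uz^2+z^3,0]$. For $s>1$ close to one, $s\theta_0$ is an AR(2) model outside $K$. By (A.2) and admissibility, the corresponding line through $s\theta_0$ misses $\operatorname{int}K$. Letting $s\downarrow1$ shows that $\theta_0+\mathbb R\nu$ also misses $\operatorname{int}K$.

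By the separation theorem, there is a vector $g\ne0$ such that $g'\nu=0$ and $g'(x-\theta_0)\le0$ for all $x\in K$. Let $g_1,g_2,g_3$ be its first three AR coordinates. Since $0\in\operatorname{int}K$,

$$ug_1+vg_2=g'\theta_0>0 . \tag{A.7}$$

Apply the supporting inequality to the points in (A.6), divide by $h$, and let $h\downarrow0$. We obtain

$$g_1\tau_1+g_2\tau_2=0,\qquad g_2\tau_1+g_3\tau_2=0 .$$

Because $\tau\ne0$, this implies $g_1g_3=g_2^2$. The equation $g'\nu=0$ reads $vg_1+ug_2+g_3=0$. Multiplying it by $g_1$ gives

$$vg_1^2+ug_1g_2+g_2^2=0 .$$

This quadratic form is positive definite, since $u^2<4v$. Thus $g_1=g_2=0$, which contradicts (A.7).

*Step 2: $K$ contains a fixed ball.*

By Step 1 and closedness, $D$ contains the stable polynomials $f_\pm=(1\pm z/2)^2$, that is, the points $(\pm1,1/4)$. Formula (A.5) with $t=-1$ gives $(0,-3/4)\in D$. The triangle with these three vertices contains $(\pm1/4,0)$ and $(0,\pm1/4)$.

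Next, (A.5) with $f_\pm=1\pm z^2/4$ gives $[1\pm z^3/4,1]\in K$. Lemma A.3 with $f=1$ gives $\pm[z,z]\in K$. Hence, $K$ contains

$$\pm\tfrac14[z,0],\qquad\pm\tfrac14[z^2,0],\qquad\pm\tfrac14[z^3,0],\qquad\pm[z,z].$$

These vectors span the subspace of order $(3,1)$, which in both cases is the hyperplane $V$ of Lemma A.4. Their convex hull contains $V\cap U_r$ for an absolute constant $r>0$. Lemma A.4 supplies the required ball. ∎

**Proof of Theorem 4.** Put $w_i=\lambda_n/|\hat\theta_{in}|$. By Theorem 2(a), $w_i=O_p(\lambda_n)=o_p(\sqrt n)$ for $i\in J$. For $i\notin J$, we have $\hat\theta_{in}=O_p(\lambda_{mn}/n)$, so $w_i/\sqrt n\to_p\infty$. Lemma A.6 with $a_n=\sqrt n$ gives (a), together with $h=\hat\theta_n^o-\theta_0=O_p(n^{-1/2})$.

The first-order conditions on $J$ give $\nabla_JS_n(\hat\theta_n^o)=o_p(\sqrt n)$. Since $h_{J^c}=0$ with probability tending to one, Lemma A.1(b) yields

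$$2\sigma^2\Omega_J\sqrt n\,h_J=-(Z_n)_J+o_p(1).$$

The matrix $\Omega_J$ is positive definite, because the coordinates in $J$ span a subspace of $\mathcal T(\theta_0)$. Part (b) now follows from Lemma A.1(a). ∎
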